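# Newton consensus with non-quadratic costs: a time-scale condition that is sharp up to a constant

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how much time-scale separation the inversion-free Newton consensus dynamics of Guay (2020) need, once a sign is corrected. The graph is connected and undirected. The local costs are twice continuously differentiable, with Hessians between $Q$ and $\chi Q$ for an unknown matrix $Q\succeq\alpha I$. We prove global exponential stability under an explicit gain condition that does not involve the condition number of $Q$. One filter must start with zero sum, unless a leakage term is added. For $\chi\ge2$, the condition is necessary in the worst case, up to an absolute constant. One of its three terms can be dropped for quadratic costs, but not for general costs. With ample separation and suitable leakage, the asymptotic rate is at least a fixed fraction of the dual gain, and this fraction tends to one as the separation grows. Stability results for weight-balanced digraphs and for a model-free implementation are also proved.

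*Keywords:* Newton consensus, distributed optimization, time-scale separation, extremum seeking.

## 1. INTRODUCTION

In consensus optimization, a network of agents must agree on the minimizer of a sum of private costs. Newton methods are attractive here because their speed need not depend on the conditioning of the costs. It is difficult to keep this property when the agents can neither transmit nor invert Hessians.

Existing techniques meet only some of these requirements. Gradient flows (Kia et al., 2015; Li et al., 2026) converge exponentially, at rates that deteriorate with the conditioning. Zero-gradient-sum flows (Lu and Tang, 2012) and the flow of Moradian and Kia (2022) invert local Hessians. Newton–Raphson consensus (Varagnolo et al., 2016) and the regularized method of Hu et al. (2026) track the network Hessian by exchanging matrices. In discrete time, Jakovetić et al. (2022) avoid inversion, but their linear rate depends on the extreme curvatures. Methods based on similarity of the Hessians (Shamir et al., 2014; Daneshmand et al., 2021) weaken this dependence, at the price of solving local subproblems.

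The closest work is Guay (2020), which turns the dual Newton method of Tutunov et al. (2019) into a flow that uses only local Hessian–vector products and vector messages. Its main theorem asserts global asymptotic stability for constant Hessians on an undirected graph, provided a time-scale parameter is below an unspecified threshold. The proof is abridged and gives no rate. We could not consult the journal version (Guay, 2021), so our comparisons refer to the conference paper.

The aim of this study is to find that threshold for general strongly convex costs. Let $\rho$ be the dual gain and $\chi$ the relative condition number of the Hessians. Let $a$ be the bandwidth of the network filters, and $b,c$ the two bandwidths of the primal dynamics. Under Assumptions 1 and 2 below, we prove the following.

- The optimum is globally exponentially stable if $\sigma=\rho\chi\left(\frac2a+\frac5{4b}+\frac1c\right)<1$. If $\sigma\le1/10$ and the leakage is $0$ or $\rho$, the asymptotic rate is at least $(1-10\sigma)\rho$ (Theorem 1).
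- For $\chi\ge2$, the largest gain that is safe for all problems is of order $\min\{a,b,c\}/\chi$. For quadratic costs it is of order $\min\{a,b\}/\chi$ (Theorems 2 and 3).
- The model-free version is semi-globally practically stable for non-quadratic costs (Theorem 4).

To our knowledge, this is the first distributed Newton flow without Hessian inversion or exchange for which global stability and a conditioning-independent asymptotic rate are proved for non-quadratic costs. No third derivatives are needed.

Several tools are borrowed. Measuring Hessians against a common matrix is standard in the similarity literature above. The primal dynamics have Hessian-driven damping, and our variable $u$ comes from the study of such systems (Alvarez et al., 2002; Castera et al., 2023). The dual gap is the Lyapunov function of Lu and Tang (2012). The variable $\zeta$ is a standard slow–fast decoupling (Kokotović et al., 1986). The passage from integral bounds to exponential stability follows Datko (1970) and Megretski and Rantzer (1997). Rotating counterexamples were used for the heavy-ball method by Goujaud et al. (2023).

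Section 2 states the problem and Section 3 describes the dynamics. Section 4 contains the stability results and their converse. Section 5 treats Newton seeking, Section 6 works out an example, and Section 7 concludes.

## 2. PROBLEM DEFINITION

A network of $m\ge2$ agents must solve

$$\min_{y_1,\dots,y_m\in\mathbb R^n} f(y)=\sum_{i=1}^m f_i(y_i)\quad\text{s.t. } y_1=\dots=y_m. \tag{1}$$

**Assumption 1.** Each $f_i$ is twice continuously differentiable. For given $\alpha>0$ and $\chi\ge1$, there is a symmetric matrix $Q\succeq\alpha I$ such that $Q\preceq\nabla^2f_i(x)\preceq\chi Q$ for all $i$ and $x$.

The agents do not know $Q$. Hessians between $\alpha_1I$ and $\alpha_2I$ satisfy the assumption with $\chi=\alpha_2/\alpha_1$, but $\chi$ can be far smaller than this ratio.

**Assumption 2.** The communication graph is weighted, undirected and connected. The second smallest eigenvalue of its Laplacian $\mathcal L$ is at least $\ell>0$.

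Vectors are stacked by agent, and $Q$ also stands for $I_m\otimes Q$. We write $\mathcal M=\mathcal L\otimes I_n$, $H(y)=\nabla^2f(y)$ and $|x|_W^2=x^*Wx$. The orthogonal projection onto $\mathcal S=\{x:\sum_ix_i=0\}$ is $\Pi$. The Kantorovich constant is

$$K=\frac{(1+\chi)^2}{4\chi}\in[\chi/4,\chi].$$

### 2.1 Dual problem

The Lagrangian $f(y)+\lambda^T\mathcal My$ depends on $\lambda$ only through $\mu=\mathcal M\lambda\in\mathcal S$. Its minimizer $\hat y(\mu)$ solves $\nabla f(\hat y)=-\mu$ and is continuously differentiable in $\mu$. If $y^\star$ solves (1), then $\mu^\star=-\nabla f(y^\star)$ belongs to $\mathcal S$ and $\hat y(\mu^\star)=y^\star$.

## 3. NEWTON CONSENSUS

### 3.1 Decentralized dual update

The dual Newton step $\delta$ solves $\mathcal MH^{-1}\mathcal M\delta=\mathcal M\hat y$. Tutunov et al. (2019) split this equation into $\mathcal Mz=\mathcal M\hat y$ and $\mathcal M\delta=Hz$. As in Guay (2020), each part is assigned a filter:

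$$\dot z=-\gamma\mathcal M(z-y)-\nu z,\qquad \dot\delta=-\gamma(\mathcal M\delta-H(y)z)-\nu\delta,\qquad \dot\lambda=\rho\delta. \tag{2}$$

Here $\gamma,\rho>0$. The leakage $\nu\ge0$ is our addition, and the original design has $\nu=0$. When $\nu=0$ we require $\sum_iz_i(0)=0$, as the original proof also does. When $\nu>0$ the initial state is arbitrary.

### 3.2 Primal update

With gains $\rho_d,\gamma_d>0$, each agent tracks its component of $\hat y$ by

$$\dot y=\rho_dv,\qquad \dot v=-\gamma_d\big(H(y)v+\nabla f(y)+\mathcal M\lambda\big). \tag{3}$$

Agents transmit only $y_i,z_i,\delta_i,\lambda_i$, and no matrix is inverted.

**Remark 1.** In Guay (2020), the term $H(y)z$ is printed with the opposite sign. Take that sign, $\nu=0$ and all Hessians equal to $hI$. A nonzero eigenvalue $g$ of $\gamma\mathcal L$ then gives the characteristic equation

$$s\Big(1+\frac s{\rho_d}+\frac{s^2}{\rho_d\gamma_dh}\Big)\Big(1+\frac sg\Big)^2=\rho.$$

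This has a positive root for all gains, so the sign in (2) is needed.

## 4. STABILITY ANALYSIS

With $\eta=\mathcal M\delta$, the closed loop is

$$\begin{aligned}
\dot y&=\rho_dv, & \dot v&=-\gamma_d(H(y)v+\nabla f(y)+\mu),\\
\dot z&=-(\gamma\mathcal M+\nu I)z+\gamma\mathcal My, & \dot\eta&=-(\gamma\mathcal M+\nu I)\eta+\gamma\mathcal MH(y)z,\\
\dot\mu&=\rho\eta.
\end{aligned}\tag{4}$$

The state space is defined by $\eta,\mu\in\mathcal S$, together with $z\in\mathcal S$ if $\nu=0$. The network averages of $\delta$ and $\lambda$ do not act on (4), and we make no claim about them.

The vector field is continuous and has linear growth, so solutions exist for all $t\ge0$. They need not be unique, and our estimates hold for each of them. The error $X=(y-y^\star,v,z,\eta,\mu-\mu^\star)$ is measured by

$$|X|^2=|y-y^\star|_Q^2+\frac{\rho_d^2}{\gamma_d}|v|^2+|z|_Q^2+|\eta|_{Q^{-1}}^2+|\mu-\mu^\star|_{Q^{-1}}^2.$$

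Define

$$a=\gamma\ell+\nu,\quad b=\gamma_d\alpha,\quad c=\rho_d,\quad \tau=\frac5{4b}+\frac1c,\quad \sigma=\rho\chi\Big(\frac2a+\tau\Big).$$

### 4.1 General costs

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $\sigma<1$, every solution of (4) satisfies $|X(t)|\le C_0e^{-\beta t}|X(0)|$. The constants $C_0,\beta>0$ depend only on the gains, the graph, $\alpha$ and $\chi$.*

*(b) If $\sigma\le1/10$ and $\nu\in\{0,\rho\}$, every solution satisfies*

$$\limsup_{t\to\infty}\ t^{-1}\ln|X(t)|\le-(1-10\sigma)\rho.$$

In the notation of Guay (2020), where $\nu=0$ and $\gamma,\gamma_d,\rho_d$ are divided by $\varepsilon$, one may take $\varepsilon^*=1/\sigma$. With leakage, the condition $\rho\chi(2/\nu+\tau)\le1$ gives stability for every connected undirected graph and every $\gamma>0$.

**Proof.** We first normalize. Replace $(y,z,\eta,\mu)$ by

$$\big(Q^{1/2}(y-y^\star),\ Q^{1/2}z,\ Q^{-1/2}\eta,\ Q^{-1/2}(\mu-\mu^\star)\big),$$

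and subtract from $f$ its tangent at the optimum. Since $Q$ commutes with $\mathcal M$, the last three equations of (4) keep their form. Now $f(0)=0$, $\nabla f(0)=0$ and $I\preceq H\preceq\chi I$. With $p=\dot y$, the primal dynamics become

$$N\dot p=-Hp-cr,\qquad r=\nabla f(y)+\mu,\qquad N=(\gamma_dQ)^{-1}\preceq I/b. \tag{5}$$

Put $w=\dot\mu$, $\hat y=\hat y(\mu)$ and $e=y-\hat y$. The map $\hat y(\cdot)$ is 1-Lipschitz, so $|\dot{\hat y}|\le|w|$. Also $|e|^2\le e^Tr$ and $|r|\le\chi|e|$.

Fix $T>0$. We write $\|\cdot\|$ for the norm of $L_2(0,T)$ and set $X_0=|X(0)|$. The letter $C$ denotes constants that depend only on the quantities listed in (a).

*Step 1: primal dynamics.* We claim that

$$\|e\|\le\tau\|w\|+CX_0. \tag{6}$$

For this step only, set $w=0$ after time $T$, continue the solution of (5), and take norms in $L_2(0,\infty)$. Define

$$\Lambda=f(y)+\mu^Ty-f(\hat y)-\mu^T\hat y,\qquad E=\Lambda+\frac1{2c}p^TNp,\qquad u=r+Np.$$

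Then $\frac12|e|^2\le\Lambda\le\frac\chi2|e|^2$ and $\dot\Lambda=r^Tp+w^Te$. Using (5) and $\dot r=Hp+w$, we obtain

$$\dot E=-\tfrac1cp^THp+w^Te, \tag{7}$$

$$\dot u=w-cr=-cu+cNp+w, \tag{8}$$

$$\tfrac{d}{dt}(e^Tu-\Lambda)=p^TNp-\dot{\hat y}^Tu-c\,e^Tr. \tag{9}$$

By (7), $p\in L_2$. By (8), $u\in L_2$, and hence $r,e\in L_2$. So $E$ is integrable. It is nonincreasing after $T$, so $E\to0$, and therefore $e^Tu-\Lambda\to0$. Equations (7)–(9) now give

$$\|p\|^2\le c\|w\|\|e\|+CX_0^2, \tag{10}$$

$$\|u\|\le\frac{\|p\|}b+\frac{\|w\|}c+CX_0,\qquad c\|e\|^2\le\frac{\|p\|^2}b+\|w\|\|u\|+CX_0^2.$$

From (10), $\|p\|/c\le\|e\|/4+\|w\|/c+CX_0$. Substituting into the last inequality yields

$$\|e\|^2\le\frac5{4b}\|w\|\|e\|+\Big(\frac1{bc}+\frac1{c^2}\Big)\|w\|^2+CX_0(X_0+\|w\|).$$

The coefficient of $\|w\|^2$ is at most $\tau/c$. Hence

$$(\|e\|-\tau\|w\|)(\|e\|+\|w\|/c)\le CX_0(X_0+\|w\|).$$

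Either the first factor is at most $X_0$, or the second is at least $X_0+\|w\|/c$. In both cases (6) follows.

*Step 2: consensus dynamics.* Let $A=\gamma\mathcal M$, and let $B$ be the restriction of $A+\nu I$ to $\mathcal S$. Then $B\succeq aI$. The matrix $P=B^{-1}A$ is symmetric and satisfies $(\gamma\ell/a)\Pi\preceq P\preceq\Pi$.

Let $\Phi$ be the filter with transfer function $\Phi(s)=(sI+B)^{-1}A$ and zero initial state. Its $L_2$ gain is at most one. The signals $z-\Phi y$ and $\eta-\Phi(Hz)$ are free responses, of norm at most $CX_0$. With $Z^2=\int_0^Tz^THz\,dt$, it follows that

$$\|w\|=\rho\|\eta\|\le\rho\sqrt\chi\,Z+CX_0. \tag{11}$$

The signal $\xi=\Phi\hat y-P\hat y$ obeys $\dot\xi=-B\xi-P\dot{\hat y}$. Thus $\|\xi\|\le\|w\|/a+CX_0$.

Next, the variable $\zeta=\mu+\rho B^{-1}\eta$ satisfies

$$\dot\zeta=\rho PHz,\qquad |\hat y(\zeta)-\hat y(\mu)|\le|w|/a.$$

Since $\Phi y=\Phi e+\xi+P\hat y(\mu)$, these bounds and (6) give

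$$\|z-P\hat y(\zeta)\|\le\Big(\tau+\frac2a\Big)\|w\|+CX_0. \tag{12}$$

*Step 3: dual dynamics.* The dual gap $D(\zeta)=-\min_y\{f(y)+\zeta^Ty\}$ satisfies $0\le D\le|\zeta|^2/2$ and $\nabla D=-\hat y(\zeta)$. Along the solution, $\dot D=-\rho\,(P\hat y(\zeta))^THz$. Hence

$$\int_0^T(P\hat y(\zeta))^THz\,dt\le CX_0^2.$$

By (11) and (12),

$$Z^2\le\sqrt\chi\,Z\,\|z-P\hat y(\zeta)\|+CX_0^2\le\sigma Z^2+CX_0Z+CX_0^2.$$

Because $\sigma<1$, we conclude that $Z\le CX_0$. Then (6) and (10)–(12) bound the norms of $z,\eta,e,p$ and $\Pi\hat y(\mu)$ by $CX_0$.

Since $\mu\in\mathcal S$ and $|\mu|\le\chi|\hat y|$, we have

$$|\hat y|^2\le-\mu^T\hat y=-\mu^T\Pi\hat y\le\chi|\hat y||\Pi\hat y|.$$

This bounds $\|\hat y\|$, $\|\mu\|$ and $\|y\|$ as well. As $T$ was arbitrary,

$$\int_0^\infty|X|^2dt\le CX_0^2. \tag{13}$$

*Step 4: exponential decay.* Equation (5) gives $\frac d{dt}(|y|^2+p^TNp)\le|y|^2+c^2|r|^2$. With the other equations of (4), this yields $\frac d{dt}|X|^2\le C|X|^2$. Hence $|X(t)|\le CX_0$ for $t\le1$, and $|X(t)|^2\le C\int_{t-1}^t|X|^2$ for $t\ge1$.

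By (13) and time invariance, $|X(t)|\le C|X(t')|$ whenever $t'\le t$. Squaring and integrating over $t'$ gives $t|X(t)|^2\le CX_0^2$. Thus $|X|$ is halved over every interval of a fixed length, which proves (a).

*Step 5: asymptotic rate.* The vector field equals $\mathcal JX+o(|X|)$, where $\mathcal J$ is obtained by freezing $H$ at the optimum. Since $X\to0$, a quadratic Lyapunov function shows that the limit in (b) is at most the spectral abscissa of $\mathcal J$. By (a), applied to quadratic costs, $\mathcal J$ is Hurwitz.

It remains to treat an eigenvalue $s=x+i\omega$ with $-\rho<x<0$. Its eigenvector satisfies $H\hat y=-\mu$ and

$$z=\Phi(s)y,\qquad w=s\mu=\rho\Phi(s)Hz,\qquad (s^2N+(s+c)H)e=(sNH^{-1}+I)w. \tag{14}$$

The hypothesis $\sigma\le1/10$ gives $\rho\le a/20$, $\rho\le0.08b$ and $\rho\le0.1c$.

We first bound $e$, assuming $e\ne0$. Let $n_0\le1/b$ and $h_0\ge1$ be the Rayleigh quotients of $N$ and $H$ at $e$, and put $q(s)=n_0s^2+h_0(s+c)$. The last equation of (14) gives

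$$|q(s)||e|\le(1+|s|/b)|w|.$$

Real roots of $q$ are below $-c$, and non-real roots have real part at most $-b/2$. Comparing the linear factors of $q$ at $s$ and at $i\omega$ gives $|q(s)|\ge0.84^2|q(i\omega)|$.

Moreover $|q(i\omega)|\ge|\omega|$. Therefore $c\le|q(i\omega)|+|q(i\omega)|^2/b$, which implies $1/|q(i\omega)|\le1/b+1/c$. Using $|s|\le|\omega|+0.08b$, we obtain

$$|e|\le0.84^{-2}\Big(\frac{2.08}b+\frac{1.08}c\Big)|w|\le2.4\,\tau|w|.$$

In particular $\mu\ne0$, since otherwise the whole eigenvector would vanish.

In operator norm, $|\Phi(s)|\le\frac{20}{19}$ and $|\Phi(s)-P|\le\frac{20}{19}|s|/a$, and the same holds at $\bar s$. Also $|s\hat y|\le|w|\le\frac{20}{19}\rho\sqrt\chi\,|z|_H$. As $2.4\,(20/19)^2<3$, it follows that

$$|z-P\hat y|_H\le3\sigma|z|_H,\qquad |z-\Phi(\bar s)\hat y|_H\le3\sigma|z|_H.$$

Multiplying the second equation of (14) by $\hat y^*$ gives $-s|\hat y|_H^2=\rho(\Phi(\bar s)\hat y)^*Hz$. Taking real parts,

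$$-x|\hat y|_H^2\ge\rho(1-3\sigma)|z|_H^2.$$

Finally, $H\hat y\in\mathcal S$ gives $|\hat y|_H^2=(\Pi\hat y)^*H\hat y$, so $|\hat y|_H\le|\Pi\hat y|_H$. Since $|\Pi-P|\le\nu/a$ and $\nu\le\rho$,

$$|\hat y|_H\le(1+3\sigma)|z|_H+\tfrac\sigma2|\hat y|_H.$$

Therefore

$$-x\ge\rho\,\frac{(1-3\sigma)(1-\sigma/2)^2}{(1+3\sigma)^2}\ge(1-10\sigma)\rho.\qquad\blacksquare$$

**Corollary 1.** *Let Assumption 1 hold and let $\nu=0$. Let the graph be a strongly connected, weight-balanced digraph, and let $\ell$ be the second smallest eigenvalue of $(\mathcal L+\mathcal L^T)/2$. Put*

$$\theta=\sup_{\omega\ne0}|(i\omega I+\mathcal L)^{-1}\mathcal L|\le|\mathcal L|/\ell.$$

*If $\rho\chi\theta(2/a+\theta\tau)<1$, the conclusion of Theorem 1(a) holds.*

**Proof.** Here $\mathcal M=\Pi\mathcal M\Pi$, and $P=\Pi$ is still symmetric. Since $x^TBx\ge a|x|^2$ on $\mathcal S$, both $B^{-1}$ and the filter $(sI+B)^{-1}$ have gain at most $1/a$. The gain of $\Phi$ is $\theta$. Thus (11) acquires a factor $\theta$, and $\tau$ becomes $\theta\tau$ in (12). The rest of Steps 1–4 is unchanged. $\blacksquare$

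### 4.2 Quadratic costs

For the costs considered in Guay (2020), no condition on $\rho_d$ is needed.

**Theorem 2.** *Let Assumptions 1 and 2 hold with constant Hessians. If*

$$\rho K\Big(\frac2a+\frac1b\Big)<1, \tag{15}$$

*then $X=0$ is globally exponentially stable for every $\rho_d>0$.*

**Proof.** We use the normalized variables. Kantorovich's inequality (Horn and Johnson, 2013) states that $|x|_H|x|_{H^{-1}}\le\sqrt K|x|^2$ when $I\preceq H\preceq\chi I$. If $x=Ry$ for an orthogonal projection $R$, then $|x|^2=x^*y\le|x|_{H^{-1}}|y|_H$. Hence

$$|Ry|_H\le\sqrt K\,|y|_H. \tag{16}$$

Every symmetric $R$ with $0\preceq R\preceq I$ is a convex combination of orthogonal projections, so it also satisfies (16).

By Theorem 1, $\mathcal J$ is Hurwitz for small $\rho$. Its kernel does not depend on $\rho>0$. By continuity, it suffices to exclude eigenvalues $s=i\omega\ne0$ under (15). An eigenvector would have $y\neq0$ and

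$$s(s^2N+(s+c)H)y+c\rho\,\Phi(s)H\Phi(s)y=0.$$

Normalize $|y|_H=1$, and put $n_0=y^*Ny\le1/b$ and $k=y^*\Phi(s)H\Phi(s)y$. Multiply by $y^*$. The real part gives $\omega^2=c\rho\operatorname{Re}k$, and the imaginary part then gives

$$1=\rho\,n_0\operatorname{Re}k-\rho\operatorname{Im}k/\omega.$$

Write $\Phi(i\omega)=R-i\omega J$, with symmetric matrices $0\preceq R\preceq I$ and $0\preceq J\preceq I/a$. By (16),

$$\operatorname{Re}k=|Ry|_H^2-\omega^2|Jy|_H^2\le K,\qquad |\operatorname{Im}k|\le2|\omega||Ry|_H|Jy|_H\le2|\omega|K/a.$$

This contradicts (15). $\blacksquare$

### 4.3 Necessity of the three conditions

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. Fix the gains, $\nu$, $\ell$, $\alpha$ and $\chi$, and suppose that one of these conditions holds:*

*(i) $\rho K\ge14a$; or $\nu=0$ and $\rho K>a\,\dfrac{a+2c}{2a+c}$;*

*(ii) $\rho\chi\ge8b$;*

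*(iii) $\chi\ge2$ and $\rho\chi\ge C_1c$.*

*Then there is a two-agent problem satisfying Assumptions 1 and 2 for which (4) has an unbounded solution. The costs are scalar quadratics in cases (i) and (ii), and smooth functions on $\mathbb R^4$ in case (iii).*

**Proof.** We use the original variables. Let $g\ge\gamma\ell$ be the nonzero eigenvalue of $\gamma\mathcal L$, which we choose through the edge weight. Put $\phi(s)=g/(s+g+\nu)$.

For (i) and (ii), take $f_1=hx^2/2$ and $f_2=\chi hx^2/2$ with $h\ge\alpha$. Put $b_1=\gamma_dh$ and

$$p_1=1+\frac sc+\frac{s^2}{cb_1},\qquad p_2=1+\frac sc+\frac{s^2}{c\chi b_1}.$$

A mode proportional to $e^{st}$ has

$$y_1=-\frac{\mu_1}{hp_1},\quad y_2=\frac{\mu_1}{\chi hp_2},\quad z_1=\frac\phi2(y_1-y_2),\quad \eta_1=\frac\phi2h(1+\chi)z_1.$$

Since $s\mu_1=\rho\eta_1$, such a mode exists if

$$s+\rho\phi^2\,\frac{1+\chi}4\Big(\frac1{p_1}+\frac1{\chi p_2}\Big)=0. \tag{17}$$

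We let $h$ or $g$ tend to infinity. The left side converges locally uniformly in $\operatorname{Re}s>0$. By Hurwitz's theorem, a root of the limit there gives a root of (17) there for large finite $h$ or $g$.

*Case (i).* Let $h\to\infty$ and put $a_1=g+\nu$. The limit equation is

$$s(1+s/c)(1+s/a_1)^2+\rho K(g/a_1)^2=0.$$

Let $c_j$ be the coefficient of $s^j$. The Routh–Hurwitz conditions give a root with positive real part if $c_0c_3>c_1c_2$, that is, if

$$\rho K\Big(\frac g{a_1}\Big)^2>a_1\frac{a_1+2c}{2a_1+c}.$$

For $\nu=0$, choose $g=a$. In general, choose $g=\gamma\ell+2\nu$, so that $a_1\le3a$ and $a_1/g\le3/2$. The right side is at most $2a_1$, so $\rho K>13.5a$ suffices.

*Case (ii).* Let $g\to\infty$, so that $\phi\to1$. For $\kappa>0$, the cubic $sp_1+\kappa$ has a root with positive real part exactly when $\kappa>b_1$.

If $\chi<4$, use two equal Hessians $h=\alpha$ instead. The limit equation is then $sp_1+\rho=0$, and $\rho>b$.

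If $\chi\ge4$, choose $b_1=\rho(1+\chi)/8\ge b$ and put $k=1/\chi$. The limit equation becomes $G+\Delta=0$, with

$$G=sp_1+2b_1(1+k),\qquad \Delta=2b_1k\,\frac{p_1-p_2}{p_2}.$$

The cubic $G$ has a root with positive real part, and $\Delta$ is analytic and bounded on $\operatorname{Re}s\ge0$. For $s=i\omega$, set $x=\omega^2/(cb_1)$, $\beta_1=b_1/c$ and $\epsilon=2k(1-k)\le3/8$. Then

$$\frac{|G|^2}{b_1^2}=(2+2k-x)^2+\frac{x(1-x)^2}{\beta_1},\qquad \frac{|\Delta|^2}{b_1^2}=\frac{\epsilon^2x^2}{(1-kx)^2+x\beta_1}.$$

If $|1-x|>\epsilon$, the bound $|\Delta|^2/b_1^2\le\epsilon^2x/\beta_1$ gives $|\Delta|<|G|$. If $|1-x|\le\epsilon$, then

$$\frac{|\Delta|}{b_1}\le\frac{\epsilon x}{1-kx}\le\frac{33}{42}<1\le2+2k-x\le\frac{|G|}{b_1}.$$

Rouché's theorem on a large half-disc gives the required root.

*Case (iii).* Identify $\mathbb R^4$ with $\mathbb C^2$. Fix a smooth function $\varphi$ that vanishes near $0$ and equals $1$ on $[1/2,\infty)$. For $\kappa\in\mathbb C$, define

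$$\Psi_\kappa(u_1,u_2)=\varphi(|u|^2)\,\frac{\operatorname{Re}(\kappa u_1^2\bar u_2^2)}{2|u|^2}.$$

This function is smooth, real-linear in $\kappa$, and homogeneous of degree two outside a ball. Hence there is an absolute constant $\kappa_0>0$ such that $|\nabla^2\Psi_\kappa|\le1/7$ everywhere when $|\kappa|\le2\kappa_0$. At a point $(\vartheta,0)$ with $|\vartheta|\ge1$, its gradient vanishes and its real Hessian acts by

$$(u_1,u_2)\mapsto\big(0,\ \kappa(\vartheta/\bar\vartheta)\bar u_2\big).$$

Let $H_0=\operatorname{diag}(1,3\chi/4)$. Given independent vectors $y_0,z_0\in\mathbb C^2$ with $|y_0|_{H_0}=1$, put $z_\perp=z_0-(y_0^*H_0z_0)y_0$. Write $x=u_1y_0+u_2z_\perp/|z_\perp|_{H_0}$ and define

$$F(x)=\tfrac12|x|_{H_0}^2+\Psi_\kappa(u_1,u_2).$$

Then $\frac67H_0\preceq\nabla^2F\preceq\frac87H_0$. For $|\vartheta|\ge1$ and $\vartheta'\in\mathbb C$,

$$\begin{gathered}
\nabla F(\vartheta y_0)=\vartheta H_0y_0,\qquad \nabla^2F(\vartheta y_0)[\vartheta'y_0]=\vartheta'H_0y_0,\\
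\nabla^2F(\vartheta y_0)[\vartheta z_0]=\vartheta H_0(z_0+\kappa z_\perp).
\end{gathered}\tag{18}$$

Let $\Sigma(x_1,x_2)=-(x_2,x_1)$, and take $f_1=hF$ and $f_2=f_1\circ\Sigma$. For large $h$, Assumption 1 holds with $Q=\frac67hI$, and the optimum is $0$.

We seek a solution in which each variable of agent 2 is $\Sigma$ times that of agent 1. On such states, $\gamma\mathcal M$ acts on the variable of agent 1 as $\frac g2\mathbf 1\mathbf 1^T$, where $\mathbf 1=(1,1)^T$. Fix $s$ with $\operatorname{Re}s>0$ and put $q=s^2/(\gamma_dh(s+c))$. Define

$$\begin{aligned}
y_0&=\varsigma(H_0+qI)^{-1}\mathbf 1, & \mu_0&=-\varsigma h(1+s/c)\mathbf 1,\\
z_0&=\tfrac\phi2\mathbf 1\mathbf 1^Ty_0, & \eta_0&=\tfrac\phi2h\,\mathbf 1\mathbf 1^TH_0(z_0+\kappa z_\perp),
\end{aligned}$$

where $\varsigma>0$ normalizes $y_0$. For large $h$, the vectors $y_0$ and $z_0$ are independent. The vectors $z_0,\eta_0,\mu_0$ are multiples of $\mathbf 1$, and $\Sigma\mathbf 1=-\mathbf 1$, so the zero-sum constraints hold.

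Give agent 1 the trajectory $e^{st}(y_0,sy_0/c,z_0,\eta_0,\mu_0)$. By (18), the first four equations of (4) hold for $t\ge0$. The fifth is $s\mu_0=\rho\eta_0$, which reads

$$s\Big(1+\frac sc\Big)+\frac{\rho\phi^2}4\,\mathbf 1^T(H_0+qI)^{-1}\mathbf 1\,\Big[(1+\kappa)\mathbf 1^TH_0\mathbf 1-\kappa|y_0^*H_0\mathbf 1|^2\Big]=0. \tag{19}$$

As $g,h\to\infty$, we have $|y_0^*H_0\mathbf 1|^2\to4/(\mathbf 1^TH_0^{-1}\mathbf 1)$. Equation (19) therefore tends to

$$s(1+s/c)+\rho\big(K_0+\kappa(K_0-1)\big)=0,\qquad K_0=\tfrac14(\mathbf 1^TH_0\mathbf 1)(\mathbf 1^TH_0^{-1}\mathbf 1).$$

For $\kappa=i\kappa_0$, the quadratic formula gives a root with positive real part if $\rho\kappa_0^2(K_0-1)^2>cK_0$. Since $\chi\ge2$, we have $K_0-1\ge K_0/25$ and $K_0>3\chi/16$. The inequality therefore holds with $C_1=10^4/(3\kappa_0^2)$.

Fix this root $s$. Equation (19) is affine in $\kappa$, and its limiting slope $\rho(K_0-1)$ is nonzero. For large finite $g$ and $h$, it thus has a solution with $|\kappa|\le2\kappa_0$. The corresponding trajectory is unbounded. $\blacksquare$

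Let $\rho^\star$ be the supremum of the numbers $\bar\rho$ such that $X=0$ is globally asymptotically stable for all $\rho<\bar\rho$ and all problems satisfying Assumptions 1 and 2. The other gains and $\nu,\ell,\alpha,\chi$ are held fixed. Define $\rho^\star_{\rm quad}$ in the same way for quadratic costs. Theorems 1–3 combine as follows.

**Corollary 2.** *For $\chi\ge2$ in the first statement and $\chi\ge1$ in the second,*

$$\frac4{17}\le\frac{\chi\,\rho^\star}{\min\{a,b,c\}}\le\max\{56,C_1\},\qquad \frac13\le\frac{K\rho^\star_{\rm quad}}{\min\{a,b\}}\le14.$$

**Remark 2.** For $\nu=0$, the constant 2 in (15) is optimal for every $\chi$, as one sees by letting $c\to0$ and $b\to\infty$ in case (i).

**Remark 3.** The costs in case (iii) are quadratic near the optimum. For large $g$ and $h$, Theorem 2 shows that the optimum is locally exponentially stable. The condition on $\rho_d$ therefore cannot be detected by linearization.

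## 5. DISTRIBUTED NEWTON SEEKING

Suppose now that agent $i$ measures only $J_i=f_i(y_i+\epsilon d(\omega t))$, where $d_j(t)=\sin(4^jt)$ for $j=1,\dots,n$. We use the demodulation of Ghaffari et al. (2012), with $\Theta_{jj}=16(d_j^2-\frac12)$ and $\Theta_{jk}=4d_jd_k$ for $j\ne k$:

$$\dot{\hat\xi}_i=-\omega_d\Big(\hat\xi_i-\frac2\epsilon d(\omega t)J_i\Big),\qquad \dot{\hat H}_i=-\omega_d\Big(\hat H_i-\frac{\Theta(\omega t)}{\epsilon^2}J_i\Big). \tag{20}$$

The estimates $\hat\xi_i$ and $\hat H_i$ replace the local gradient and Hessian in (2) and (3). Guay (2020) sketches the analysis of such a scheme for quadratic costs.

**Theorem 4.** *Let the hypotheses of Theorem 1(a), Corollary 1 or Theorem 2 hold. There are $C_2,\beta_2>0$ with the following property. Given $R,\Delta>0$, take $\epsilon$ small enough and $\omega_d$ large enough, and then $\omega$ large enough. Every solution with $|X(0)|,|\hat\xi(0)|,|\hat H(0)|\le R$ then satisfies*

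$$|X(t)|\le C_2e^{-\beta_2t}|X(0)|+\Delta\qquad\text{for all }t\ge0.$$

**Proof.** Let $C_0\ge1$ and $\beta$ be the stability constants of (4). Choose $T$ with $C_0e^{-\beta T}\le1/2$. We may assume $\Delta\le R$. Put $\Delta'=\Delta/(2C_0+1)$ and $R'=(C_0+1)R$.

Add to (4) a disturbance that preserves the state space. Consider a perturbed solution that stays in $|X|\le R'$ on an interval of length at most $T$, starting at $t_0$. There is $\epsilon_0>0$ such that, if the disturbance has $L_1$ norm at most $\epsilon_0$ on this interval, then

$$|X(t)|\le C_0e^{-\beta(t-t_0)}|X(t_0)|+\Delta'. \tag{21}$$

Otherwise, the Arzelà–Ascoli theorem would produce an unperturbed solution that violates the stability estimate.

We next estimate the filter errors while $|X|\le R'$. During this time, $\dot y=\rho_dv$ is bounded independently of $\epsilon,\omega_d,\omega$.

There is no integer relation $\sum_j n_j4^j=0$ with $0<\sum_j|n_j|\le4$, because the first nonzero $n_j$ would be a multiple of 4. Hence the moments of $d$ up to order four equal those of sinusoids with independent uniform phases. By Taylor's formula, the period averages of the inputs of (20), at frozen $y_i$, tend to $\nabla f_i(y_i)$ and $\nabla^2f_i(y_i)$ as $\epsilon\to0$. The convergence is uniform on bounded sets.

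The zero-mean parts of these inputs have periodic primitives that are continuously differentiable in $y_i$. For fixed $\epsilon$, integration by parts bounds their contribution to the estimates by $O((1+\omega_d)/\omega)$. Finally, $\nabla f(y(t))$ and $H(y(t))$ have a modulus of continuity in $t$ that is independent of the three parameters. Apart from an initial transient, the filters therefore reproduce them with an error that vanishes as $\omega_d\to\infty$.

The estimation errors are thus at most $C_3e^{-\omega_dt}+\epsilon_1$. Here $C_3$ is independent of $\epsilon,\omega_d,\omega$, and $\epsilon_1$ can be made arbitrarily small in the stated order of tuning. These errors enter the equations for $v$ and $\eta$ with bounded factors and preserve the state space. So they can be made to meet the bound $\epsilon_0$ on every interval of length $T$.

Induction with (21) now shows that $|X|$ never reaches $R'$, and that

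$$|X(kT)|\le\min\{R,\ 2^{-k}|X(0)|+2\Delta'\}.$$

The claim follows with $C_2=2C_0$ and $\beta_2=(\ln2)/T$. $\blacksquare$

## 6. NUMERICAL EXAMPLE

We evaluate the bounds for the three-agent path used in Guay (2020), for which $\ell=1$. The gains are $\gamma=\gamma_d=\rho_d=100$, $\rho=0.4$ and $\nu=0$. The figures below come from the theorems, and no simulation is involved.

For Hessians between $2I$ and $4I$, we have $\alpha=\chi=2$ and $\sigma=0.029$. Theorem 1 gives global exponential stability and an asymptotic rate of at least $0.284$. Stability persists for $\rho<13.7$, and for $\rho<35.5$ if the costs are quadratic.

Now take $Q=\operatorname{diag}(2,\ 2\cdot10^6)$ and

$$f_i(x)=\tfrac12|x-x_i^0|_Q^2+\sum_{j=1}^2\ln\cosh\big((Q^{1/2}x)_j-k_{ij}\big),$$

with arbitrary $x_i^0$ and $k_{ij}$. These costs are not quadratic, and their Hessians have condition number at least $5\cdot10^5$. Yet $\alpha=\chi=2$ still holds, so the same gains give the same guaranteed rate. With $\nu=100$, these gains are also stabilizing on every connected undirected graph and from every initial state.

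## 7. CONCLUSION

With one sign corrected, Newton consensus is globally exponentially stable for non-quadratic costs under Assumptions 1 and 2 and the explicit condition $\sigma<1$. The required separation of time scales is governed by the relative condition number $\chi$ of the Hessians. For $\chi\ge2$, none of the three terms of the condition can be weakened by more than an absolute constant in the worst case. The exact constants for non-quadratic costs remain open. So does the question of whether the near-$\rho$ asymptotic rate holds as a uniform global estimate.
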